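# A Wilks Theorem for the Order of Regular Kato–Jones Mixtures, and Consistency of All Interior Likelihood Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study likelihood inference for finite mixtures of Kato–Jones distributions whose parameters $\rho_k$ are bounded by $r<1$. Suppose the data are independent draws from a mixture of $m$ distinct components and a uniform part of positive weight. We prove that the likelihood ratio statistic for $m$ against $m+q$ components has an asymptotic law that depends neither on the true parameters nor on $m$. The approximation error is polynomially small, even if $1-r$ is as small as $n^{-a}$ with $a<1$. For $q=1$ we bound the $p$-value in closed form. We also prove that, for fixed $r$ and any sufficient number of fitted components, every interior local maximum of the likelihood estimates the density at rate $n^{-1/2}$. Inconsistent local maxima can occur when the fitted uniform weight is zero.

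## 1. Introduction

Two difficulties accompany most uses of a finite mixture. The first is that the likelihood has misleading local maxima. Jin et al. (2016) showed that these survive in infinitely large samples, already for three equally weighted normal components.

The second is that Wilks' theorem fails for the number of components. The limit of the likelihood ratio statistic involves a Gaussian process whose covariance generally depends on the unknown mixture (Dacunha-Castelle and Gassiat, 1999; Liu and Shao, 2003). Critical values therefore cannot be tabulated in advance.

Both difficulties arise in the work of Nagasaki et al. (2022), who described daily traffic by mixtures of the circular distributions of Kato and Jones (2015). They started their fit from 10,000 random points, compared orders by cross-validation, and reported unstable estimates at high orders. They left open the nonsingularity of the Fisher information.

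We show that this family largely escapes both difficulties, provided the $\rho_k$ are bounded away from one.

- Every interior local maximum of the likelihood fits the true density as well as the best mixture does, up to a constant factor and sampling error. No separation of the components is needed, and the model need not be correct.
- At a true mixture with distinct components and positive uniform weight, the likelihood ratio statistic is asymptotically pivotal. One table of critical values serves every order and all such mixtures.

Both facts come from the rational form of the densities. They have the form of ARMA spectra, as does the density estimator of Hart (1988), and our closest precedents are in time series. The test function used for Theorem 1 is adapted from Åström and Söderström (1974), who studied stationary points of the limiting ARMA likelihood. Suprema over the location of a cancelling pole and zero occur in the ARMA tests of Hannan (1982) and Veres (1987).

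Section 2 sets up the model. Section 3 treats local maxima and Section 4 the number of components. Sections 5 and 6 discuss the traffic analysis and other mixtures, and Section 7 concludes. All proofs are in the Appendix.

## 2. Model

### 2.1. Definition of the model

Densities and integrals on the circle are taken with respect to $d\theta/2\pi$. By Proposition 1 of Nagasaki et al. (2022), a mixture of $m$ Kato–Jones distributions has density
$$
f(\theta)=\sum_{k=1}^m\pi_k'\left\{1+2\gamma_k^*\,\frac{\cos(\theta-\mu_k)-\rho_k\cos\lambda_k}{1+\rho_k^2-2\rho_k\cos(\theta-\mu_k-\lambda_k)}\right\}+\pi'_{m+1},
$$
where $\gamma_k^*=(1-\rho_k^2)/\{2(1-\rho_k\cos\lambda_k)\}$. Each expression in braces is a density, and the weights are nonnegative with sum one. We call $\pi'_{m+1}$ the *uniform weight*.

### 2.2. Reparametrization

Put $c_k=\pi_k'\gamma_k^*e^{-i\mu_k}$ and $z_k=\rho_ke^{i(\mu_k+\lambda_k)}$. For $w=e^{i\theta}$ write
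$$
e_z(w)=\frac1{1-\bar zw},\qquad [U]=2\operatorname{Re}\{wU(w)\}.
$$
With $\Psi=(c_k,z_k)_{k\le m}$, direct calculation gives
$$
f_\Psi=1+[F_\Psi],\qquad F_\Psi=\sum_{k=1}^mc_ke_{z_k},\qquad \pi_k'=\frac{2\{|c_k|-\operatorname{Re}(c_kz_k)\}}{1-|z_k|^2}\ge|c_k|. \tag{1}
$$
Local maxima are understood in these coordinates. They are smoothly equivalent to the original ones wherever all $\pi_k'$ and $\rho_k$ are positive.

The likelihood is unbounded as $\rho_k\to1$. For $0<r<1$ we therefore use the compact parameter space
$$
\Omega_{m,r}=\Big\{\Psi:\ |z_k|\le r\text{ for all }k,\ \ \sum_{k\le m}\pi_k'\le1\Big\}.
$$
The case $m=0$ is the uniform distribution. A parameter is **interior** if all $|z_k|<r$ and $\pi'_{m+1}>0$. It is **regular** if, in addition, the $z_k$ are distinct and the $c_k$ are nonzero. Thus interior parameters may have repeated or vanishing components.

Unless stated otherwise, $\Theta_1,\dots,\Theta_n$, with $n\ge3$, are independent with density $f_0$. The log-likelihood is $\ell_n(\Psi)=\sum_j\log f_\Psi(\Theta_j)$. We write $h(f,g)^2=\int(\sqrt f-\sqrt g)^2$, and $d_n(f)$ for the Kolmogorov distance on $[0,2\pi)$ between the empirical distribution and $f$.

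## 3. Parameter Estimation

### 3.1. Maximum likelihood estimation

Call $\hat\Psi\in\Omega_{m,r}$ a *likelihood solution* if it is an interior local maximiser of $\ell_n$ or a regular root of the likelihood equations.

**Theorem 1.** *Fix $m\ge1$ and $r<1$.*

*(i) Let $f_0$ be any density. With probability at least $1-1/n$, every likelihood solution satisfies*
$$
h(f_{\hat\Psi},f_0)\le C_{m,r}\Big\{\min_{\Psi\in\Omega_{m,r}}h(f_\Psi,f_0)+\frac{\log n}{\sqrt n}\Big\}.
$$

*(ii) For every data set, every likelihood solution and every $\Psi\in\Omega_{m,r}$ with $f_\Psi\ge\eta>0$,*
$$
\|f_{\hat\Psi}-f_\Psi\|_\infty\le C_{m,r,\eta}\,d_n(f_\Psi).
$$

*(iii) Let $f_0=f_{\Psi_0}$ with $\Psi_0\in\Omega_{m,r}$ regular. Then the Fisher information $I(\Psi_0)$ is positive definite. Almost surely, for large $n$, there is exactly one likelihood solution up to relabelling, and it is the global maximiser. Suitably labelled, it satisfies $\sqrt n(\hat\Psi-\Psi_0)\to N\{0,I(\Psi_0)^{-1}\}$ in distribution.*

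The proof is in Appendix A.2. If the true density is positive and belongs to the model, part (ii) makes all likelihood solutions root-$n$ consistent simultaneously, even when $m$ is too large. That part makes no use of independence.

### 3.2. The role of the uniform component

The positive uniform weight of the solution cannot be dispensed with.

**Proposition 1.** *Let $0.6\le r<1$. For all large $m$ there are a regular $\Psi_0\in\Omega_{m,r}$ and $\varepsilon>0$ with the following property. Under $f_0=f_{\Psi_0}$, almost surely for large $n$, the function $\ell_n$ has a local maximiser $\Psi$ on $\Omega_{m,r}$ with all $|z_k|<r$ and $\|f_\Psi-f_0\|_\infty\ge\varepsilon$.*

The proof is in Appendix A.3. By Theorem 1, this maximiser eventually has uniform weight zero.

## 4. The Number of Components

### 4.1. The likelihood ratio test

For $m\ge0$ and $q\ge1$, let
$$
\mathrm{LR}_n=2\Big(\max_{\Omega_{m+q,r}}\ell_n-\max_{\Omega_{m,r}}\ell_n\Big).
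$$
Let $\xi_0,\xi_1,\dots$ be independent standard complex normal variables, so that $E|\xi_p|^2=1$. Put
$$
Z(z)=\sum_{p\ge0}\xi_pz^p,\qquad|z|<1 .
$$
This is the Gaussian analytic function studied by Peres and Virág (2005). For distinct $z_1,\dots,z_q$, let $\mathbf Z=(Z(z_j))_j$ and $\Gamma=\{1/(1-z_j\bar z_k)\}_{j,k}$. Define
$$
\Lambda_{q,r}=2\sup_{|z_1|,\dots,|z_q|\le r}\mathbf Z^*\Gamma^{-1}\mathbf Z. \tag{2}
$$
The law of $\Lambda_{q,r}$ depends on $q$ and $r$ alone. Our main result is the following.

**Theorem 2.** *Let $f_0=f_{\Psi_0}$ with $\Psi_0\in\Omega_{m,r_0}$ regular, where $0<r_0<1$. Let $q\ge1$ and $0<a<1$. There are $\kappa=\kappa(m,q,a)>0$ and $C=C(\Psi_0,r_0,q,a)$ such that*
$$
\sup_x\big|\Pr(\mathrm{LR}_n\le x)-\Pr(\Lambda_{q,r}\le x)\big|\le Cn^{-\kappa}
\qquad\text{for all } r_0\le r\le1-n^{-a}.
$$

The proof is in Appendix A.4. The extra components may merge with each other or with the true ones. They may also be as narrow as $n^{-a}$, almost the spacing of the data.

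The reason for the theorem is an identity, Lemma 3 below. After the null scores are projected out, the scores for extra components are an isometric copy of those at the uniform distribution.

### 4.2. A modified score test

The constant in Theorem 2 is not uniform as the true components merge or vanish. The same critical values give a second test that remains valid there.

Fix $r_0\in(0,1)$ and $\eta>0$, and let $\Omega^0=\{\Psi\in\Omega_{m,r_0}:f_\Psi\ge\eta\}$. For $\Psi\in\Omega^0$, the Fejér–Riesz theorem gives $f_\Psi=|W_\Psi|^2$ on the circle. Here $W_\Psi$ is rational of degree at most $m$, has no zeros or poles in $|w|\le1$, and satisfies $W_\Psi(0)>0$. With $w_j=e^{i\Theta_j}$, put
$$
\varphi_\Psi(w)=\frac1{W_\Psi(w)}\prod_{k=1}^m\Big(\frac{w-z_k}{1-\bar z_kw}\Big)^2,\qquad
Z_{n,\Psi}(z)=\frac1{\sqrt n}\sum_{j=1}^n\overline{w_j\varphi_\Psi(w_j)e_z(w_j)} .
$$
Let $S_n(\Psi)$ be (2) with $Z_{n,\Psi}$ in place of $Z$, and let
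$$
S_n^*=\inf\{S_n(\Psi):\Psi\in\Omega^0,\ d_n(f_\Psi)\le n^{-1/2}\log n\},\qquad\inf\emptyset=\infty .
$$
Optimising over a confidence set in this way follows Berger and Boos (1994) and Chaudhuri and Zivot (2011).

**Theorem 3.** *Let $0<a<1$ and $r_0\le r=r_n\le1-n^{-a}$. There are $C,\kappa>0$, depending only on $m,q,a,r_0,\eta$, such that*
$$
\Pr{}_{\Psi_0}(S_n^*>x)\le\Pr(\Lambda_{q,r}>x)+Cn^{-\kappa}\qquad\text{for all }x\text{ and all }\Psi_0\in\Omega^0 .
$$
*If $\Psi_0\in\Omega^0$ is regular, then $S_n^*-\mathrm{LR}_n\to0$ in probability.*

The proof is in Appendix A.5. The last assertion carries over to contiguous alternatives, so the two tests have the same local power at regular points.

### 4.3. One additional component

For $q=1$, we have $\Lambda_{1,r}=2\max_{|z|\le r}Y(z)$, where $Y(z)=(1-|z|^2)|Z(z)|^2$. This surface also describes the local maxima of the overfitted likelihood.

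**Theorem 4.** *(i) For $u>0$ and $0<r<1$,*
$$
\Pr(\Lambda_{1,r}>2u)\le\Big\{1+\frac{2r\sqrt{\pi u}}{1-r^2}\Big\}e^{-u}+\frac{r^2}{1-r^2}\Big\{(u-3)e^{-u}+\frac{16}5e^{-5u/4}\Big\}.
$$

*(ii) Fix $r$, and let $f_0=f_{\Psi_0}$ with $\Psi_0\in\Omega_{m,r}$ regular. Count the interior local maximisers of $\ell_n$ on $\Omega_{m+1,r}$ up to relabelling. This count converges in distribution to the number of local maxima of $Y$ in $|z|<r$, which has mean*
$$
\frac{r^2}{5(1-r^2)} .
$$

The proof is in Appendix A.6. Part (i) follows the method of Davies (1987). The calculation of the mean is the hyperbolic counterpart of one in Douglas et al. (2004).

## 5. Application

The two-component traffic fit of Nagasaki et al. (2022) has $\hat\rho_1=0.7266$, $\hat\rho_2=0.1970$ and uniform weight $0.0639$. It is regular for every $r\ge0.73$. If the model is correct and regular, Theorem 1 says that in large samples no other starting value can improve on a regular root. This condition can be read directly from the fitted parameters.

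For testing any order against the next, Theorem 4 gives asymptotically conservative 5% critical values of $14.4$ for $r=0.9$ and $19.7$ for $r=0.99$. The $\chi^2_4$ value suggested by counting parameters is $9.49$.

With one component too many and $r=0.99$, the limiting number of interior local maxima has mean about $9.9$. All of them estimate the same density. Unstable parameters in an overfitted model are thus compatible with a stable fitted curve.

## 6. Comparison with Other Models

Uniqueness of the likelihood maximum is classical for a single wrapped Cauchy distribution (Kent and Tyler, 1988). Theorem 1 gives a large-sample counterpart for interior maxima with any number of components, with all weights, locations and shapes unknown.

The general theory cited in Section 1 expresses likelihood ratio limits through the scores at the true distribution. So does the recent work of Zhang and Volgushev (2025) on nonparametric normal and Poisson mixtures. For normal mixtures, Chen et al. (2012) obtain a limit free of the parameters by using a penalised EM-test, and that limit depends on $m$. Theorem 2 concerns the likelihood ratio itself. We know of no other mixture family for which it has been proved pivotal at every order.

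## 7. Conclusion

With the $\rho_k$ bounded away from one, all interior likelihood maxima of a correctly specified or overfitted Kato–Jones mixture estimate the density consistently. At regular mixtures, the likelihood ratio test for the order has a universal null law.

Three limitations remain. The constants in Theorem 1 grow with $m$ and with $1/(1-r)$. The exponent $\kappa$ that we obtain is small, so accuracy in moderate samples needs numerical study. Theorem 2 does not cover a true uniform weight of zero, or dependent observations.

## Appendix A. Proofs

### A.1. Preliminaries

Write $L=\log n$. Let $P_0$ and $P_n$ be the true and empirical distributions, let $\mathbb G_n=\sqrt n(P_n-P_0)$, and let $\|\cdot\|_0$ be the norm of $L^2(P_0)$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the Hardy space $H^2$ of the disc. Note that
$$
\int[U]=0,\qquad\int[U][V]=2\operatorname{Re}\langle U,V\rangle .
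$$

We use some elementary facts about model spaces (Garcia et al., 2016). Let $b_z(w)=(w-z)/(1-\bar zw)$. Let $\mathcal B_{N,r}$ be the set of Blaschke products $B=\prod_{k\le N}b_{z_k}$ with all $|z_k|\le r$. Put
$$
K_B=H^2\ominus BH^2=\Big\{p(w)\big/\prod_k(1-\bar z_kw):\deg p<N\Big\}.
$$
This space depends continuously on the zeros. It is spanned by the functions $\partial_{\bar z}^le_z$, where $z$ is a zero of $B$ and $l$ is less than its multiplicity. Its reproducing kernel equals $\sum_k(1-|z_k|^2)/|w-z_k|^2$ on the diagonal of the circle. Hence
$$
\|U\|_\infty^2\le\frac{2N}{1-r}\|U\|^2,\qquad U\in K_B. \tag{3}
$$

Let $\mathcal T_N$ be the real trigonometric polynomials of degree at most $N$, and let $Q_B=\prod_k|w-z_k|^2$. Then
$$
\mathbb R+[K_B]=\mathcal T_N/Q_B, \tag{4}
$$
because the left side is contained in the right and both have real dimension $2N+1$.

For a bounded analytic $\varphi$, let $D_\varphi$ be the adjoint of multiplication by $\varphi$ on $H^2$. Then
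$$
D_\varphi D_\psi=D_{\varphi\psi},\qquad\|D_\varphi\|\le\|\varphi\|_\infty,\qquad D_\varphi e_z=\overline{\varphi(z)}e_z,\qquad\|D_BU\|=\operatorname{dist}(U,K_B).
$$

Say that $g$ has *degree at most $N$* if $g=T/Q$ with $T,Q\in\mathcal T_N$ and $Q>0$. Its upper and lower level sets are unions of at most $N$ arcs. Its total variation is at most $4N\|g\|_\infty$.

We use three published inequalities.

- **(VC)** With probability at least $1-1/n$, all arcs $I$ satisfy $|P_n(I)-P_0(I)|\le C\{\sqrt{P_0(I)L/n}+L/n\}$ (Boucheron et al., 2005, Theorem 5.1).
- **(KMT)** The sample can be coupled with a $P_0$-Brownian bridge $\mathbb G$ so that $\sup_\theta|(\mathbb G_n-\mathbb G)1_{[0,\theta]}|\le CL/\sqrt n$ with probability at least $1-1/n$ (Komlós et al., 1975).
- **(AC)** Let $G$ be the almost surely finite supremum of a separable centred Gaussian process with unit variances. Then $\Pr(|G-x|\le\epsilon)\le4\epsilon(EG+1)$ for all $x$ and $\epsilon>0$ (Chernozhukov et al., 2014, Theorem 2.1).

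The constants in (VC) and (KMT) are absolute. For smooth $g$, we define $\mathbb Gg$ by integration by parts.

**Lemma 1.** *On the event in (VC), every $g$ of degree at most $N$ satisfies*
$$
|\mathbb G_ng|\le C_NL\,(\|g\|_0+\|g\|_\infty/\sqrt n).
$$

*Proof.* Integration over level sets gives
$$
|\mathbb G_ng|\le C_N\int_0^{\|g\|_\infty}\big\{\sqrt{LP_0(|g|>t)}+L/\sqrt n\big\}\,dt .
$$
Split the integral at $t=\|g\|_\infty/n$, and apply the Cauchy–Schwarz inequality with weight $t$ to the upper part. This gives $\int\sqrt{P_0(|g|>t)}\,dt\le\|g\|_\infty/n+\sqrt L\|g\|_0$. ∎

### A.2. Proof of Theorem 1

**Lemma 2.** *Let $\hat\Psi\in\Omega_{m,r}$ be a likelihood solution with density $f$, and let $B=\prod_kb_{z_k}$. Let $B_1$ have a simple zero at each $z$ for which $\sum_{k:z_k=z}c_k\ne0$, and no other zeros. Then*
$$
P_n(v/f)=\int v\qquad\text{for all }v\in\mathbb R+[K_{BB_1}].
$$

*Proof.* Put $J(U)=P_n(wU/f)$. The claim holds for $v=f=1+[F_{\hat\Psi}]$, so it suffices to show that $J=0$ on $K_{BB_1}$. For a regular root, these are exactly the likelihood equations.

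Now let $\hat\Psi$ be an interior local maximiser. Consider a value $z$ that occurs exactly $s$ times, say $z_1=\dots=z_s=z$. Varying $c_1$ gives $J(e_z)=0$.

A small change of $c_1,\dots,c_s$ with their sum fixed leaves $f$ unchanged, and so gives another interior local maximiser. We may therefore assume that no nonempty proper subsum of $c_1,\dots,c_s$ vanishes.

Let $1\le l\le s$, with $l<s$ if the full sum vanishes. The $l-1$ homogeneous equations
$$
\sum_{k\le l}c_ky_k^p=0,\qquad1\le p<l,
$$
have a nonzero solution $y\in\mathbb C^l$. The number $\sigma=\sum_{k\le l}c_ky_k^l$ is nonzero. Otherwise, the Vandermonde matrix of the distinct nonzero values among the $y_k$ would force a nonempty subsum of $c_1,\dots,c_l$ to vanish.

Replace $z_k$ by $z+\overline{ty_k}$ for $k\le l$, with $t\in\mathbb C$ small. Then $F_{\hat\Psi}$ changes by $t^l\sigma\,\partial_{\bar z}^le_z/l!+O(|t|^{l+1})$. Hence $\ell_n$ changes by
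$$
(2n/l!)\operatorname{Re}\{t^l\sigma J(\partial_{\bar z}^le_z)\}+O(|t|^{l+1}).
$$
The argument of $t$ is arbitrary, so $J(\partial_{\bar z}^le_z)=0$. The functions obtained in this way span $K_{BB_1}$. ∎

Let $f=f_{\hat\Psi}$. Let $f_1=f_\Psi$ be any member of the model, with Blaschke product $B'\in\mathcal B_{m,r}$. Put
$$
\omega=\frac{Q_{B'}}{Q_B},\qquad\tau=\frac{f_1-f}{f_1+f},\qquad\Delta^2=\int\tau^2(f_1+f)\ge h(f,f_1)^2 .
$$
Both $\omega$ and $1/\omega$ are at most $\beta=\{(1+r)/(1-r)\}^{2m}$.

By (4), $f$ has denominator $Q_{B_1}$ and $f_1$ has denominator $Q_{B'}$. It follows, again by (4), that $v=(f_1-f)\omega$ belongs to $\mathbb R+[K_{BB_1}]$. Since $2\tau\le f_1/f-1$, Lemma 2 gives
$$
2P_n(\tau\omega)\le\int(f_1-f)\omega=\int\tau\omega(f_1+f).
$$
Using $2f_1=(1+\tau)(f_1+f)$, we obtain
$$
\Delta^2/\beta\le\int\tau^2\omega(f_1+f)\le2\int\tau\omega f_1-2P_n(\tau\omega). \tag{5}
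$$
The function $\tau\omega$ has degree at most $3m$.

*Part (i).* Put $h_1=h(f_0,f_1)$ and $\epsilon=L/\sqrt n$. Since $|\tau|\le1$, we have
$$
\|\tau\|_0\le\Delta+h_1,\qquad\int|\tau||f_1-f_0|\le h_1(2\Delta+h_1).
$$
Thus (5) and Lemma 1 give $\Delta^2\le C\{(h_1+\epsilon)(\Delta+h_1)+\epsilon^2\}$. Hence $\Delta\le C(h_1+\epsilon)$, and the triangle inequality proves (i).

*Part (ii).* Integration by parts bounds the right side of (5) by $Cd_n(f_1)\|\tau\|_\infty$. By (1), all densities in the model are at most $1+2/(1-r)$. Together with (3), this gives
$$
\eta\|\tau\|_\infty\le\|f-f_1\|_\infty\le C\Big\{\int(f-f_1)^2\Big\}^{1/2}\le C\Delta .
$$
So $\Delta\le Cd_n(f_1)$, and (ii) follows.

*Part (iii).* Let $B_0$ be the Blaschke product of $\Psi_0$. The derivative $\dot F$ of $\Psi\mapsto F_\Psi$ at $\Psi_0$ maps onto $K_{B_0^2}$, which has real dimension $4m$. It is therefore injective, and $I(\Psi_0)$ is positive definite.

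The functions $e_z$ are linearly independent, so $f_\Psi=f_0$ only for relabellings of $\Psi_0$. By (ii) and compactness, all likelihood solutions converge almost surely to these relabellings. The global maximiser does so too, by Wald's consistency theorem, and is thus eventually interior.

By the uniform law of large numbers, $\ell_n$ is eventually strictly concave on a fixed ball about $\Psi_0$. This gives uniqueness. On that ball $\log f_\Psi$ has bounded derivatives of each order, so the usual expansion of the score gives asymptotic normality. ∎

### A.3. Proof of Proposition 1

Put $\alpha=2^{-m}$. Until the last paragraph, limits are taken as $m\to\infty$.

The trigonometric moments of $f_\Psi$ are $\phi_p=\sum_k\bar c_kz_k^{p-1}$, $p\ge1$. When the $z_k$ are nonzero, put $d_k=\bar c_k/z_k$. Then (1) reads
$$
\pi_k'=\frac{2\rho_k}{1-\rho_k^2}\,(|d_k|-\rho_k\operatorname{Re}d_k). \tag{6}
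$$

For $y\ne0$, define $\Psi(y)$ by taking the $z_k$ to be the $m$th roots of $\alpha y$, with $d_k=1/(my)$. Its only nonzero moments are $\phi_{lm}=\alpha^ly^{l-1}$. By (6), $\sum_{k\le m}\pi_k'$ tends to $2/3$ for $y=-3$, and to $(2/3)/0.67<1$ for $y=0.67$. Both parameters are thus regular for large $m$.

Take $\Psi_0=\Psi(-3)$, with moments $\phi_p^0$, and let $\mathrm{KL}=\int f_0\log(f_0/f_\Psi)$. For general $\Psi$, write $y=\phi_{2m}/\alpha^2$. Define the compact set
$$
\mathcal C=\{\Psi\in\Omega_{m,0.6}:\ \mathrm{KL}\le13.48\,\alpha^4,\ |y|\le0.75,\ \operatorname{Re}y\ge0.65\}.
$$
On $\mathcal C$, Pinsker's inequality gives $\phi_p-\phi_p^0=O(\alpha^2)$ uniformly in $p$. Also $|\phi_p|\le0.6^{p-1}$. Hence $f_\Psi\to1$ uniformly, and therefore
$$
\mathrm{KL}=\{1+o(1)\}\sum_{p\ge1}|\phi_p-\phi_p^0|^2. \tag{7}
$$
The same expansion holds at $\Psi(0.67)$. This point lies in $\mathcal C$, with $\mathrm{KL}/\alpha^4\to3.67^2<13.48$.

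For $\Psi\in\mathcal C$, write $\prod_k(z-z_k)=z^m-\alpha\sum_{j<m}y_jz^j$. Then
$$
\phi_{m+p}=\alpha\sum_{j<m}y_j\phi_{p+j},\qquad p=1,\dots,m. \tag{8}
$$
The matrix $(\phi_{p+j}/\alpha)$ is within $O(m\alpha)$ of a permutation matrix in operator norm. So $y_{m-p}=\phi_{m+p}/\alpha^2+o(1)$, with the error measured in Euclidean norm.

In particular $y_0=y+o(1)$. By (7) and $13.48-3.65^2<0.16$, also $\sum_{j\ge1}|y_j|^2\le0.16$ for large $m$. The Cauchy–Schwarz inequality gives $0.3\le|\sum_jy_jz^j|\le1.1$ for $|z|\le0.6$. Consequently all $\rho_k\to1/2$, uniformly on $\mathcal C$.

Equation (8) also holds for $p=0$ if $\phi_0$ is read as $\sum_kd_k$. This gives $\sum_kd_k=1/y+o(1)$. By (6) and the triangle inequality, $\sum_{k\le m}\pi_k'\le1$ now implies
$$
\operatorname{Re}y\ge2|y|-\tfrac32|y|^2-o(1).
$$
For $0.65\le|y|\le0.75$ the right side is at least $21/32-o(1)$, which excludes $\operatorname{Re}y=0.65$. If $|y|=0.75$, it gives $|y+3|^2\ge13.5-o(1)$, contradicting (7). Thus, for large $m$, each point of $\mathcal C$ with $\mathrm{KL}<13.48\,\alpha^4$ has a neighbourhood in $\Omega_{m,r}$ contained in $\mathcal C$.

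Fix such an $m$. By the uniform law of large numbers, a maximiser of $\ell_n$ over $\mathcal C$ is eventually such a point. It is then a local maximiser on $\Omega_{m,r}$, and $\|f_\Psi-f_0\|_\infty\ge|\phi_{2m}-\phi_{2m}^0|\ge3.65\,\alpha^2$. ∎

### A.4. Proof of Theorem 2

Write $\Psi_0=(c_k^0,\zeta_k)_{k\le m}$, $F_0=F_{\Psi_0}$ and $B_0=\prod_kb_{\zeta_k}$. Let $\varphi=\varphi_{\Psi_0}=B_0^2/W_{\Psi_0}$. For $V\in H^2$ put $s_V=[\varphi V]$. The next lemma needs only $f_0>0$, and not regularity.

**Lemma 3.** *We have $P_0s_V=0$ and $P_0(s_Vs_{V'})=2\operatorname{Re}\langle V,V'\rangle$. Every $U\in H^2$ has a decomposition, orthogonal in $L^2(P_0)$,*
$$
[U]/f_0=[t]/f_0+s_{D_\varphi U},\qquad t\in K_{B_0^2}.
$$
*For every finite Blaschke product $b$,*
$$
[K_{B_0^2b}]/f_0=[K_{B_0^2}]/f_0\ \oplus\ \{s_V:V\in K_b\}. \tag{9}
$$

*Proof.* By (4), $B_0f_0=w^mT/\prod_k(1-\bar\zeta_kw)^2$ for some $T\in\mathcal T_m$. So $B_0f_0$, and hence $f_0\varphi$, extends analytically to the closed disc. Therefore
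$$
\int f_0w\varphi V=\int f_0w^2\varphi^2VV'=0 .
$$
Also $f_0|\varphi|^2=1$ on the circle. These facts give the two moment formulae. They also give
$$
f_0s_V=[f_0\varphi V],\qquad D_\varphi(f_0\varphi V)=V .
$$

Since $D_{1/W_{\Psi_0}}$ is invertible, $\ker D_\varphi=K_{B_0^2}$. Thus $t=U-f_0\varphi D_\varphi U$ lies in $K_{B_0^2}$. Orthogonality follows from $\int[t]s_V=2\operatorname{Re}\langle D_\varphi t,V\rangle=0$.

Finally, $U\in K_{B_0^2b}$ if and only if $D_bD_\varphi U=0$, that is, $D_\varphi U\in K_b$. As $D_\varphi$ is onto, (9) follows. ∎

By Lemma 3, the variables $\xi_p=\overline{\mathbb G(w^{p+1}\varphi)}$ are independent standard complex normals. We use them to define $Z$. For $V=\sum_pV_pw^p\in K_b$,
$$
\mathbb Gs_V=2\operatorname{Re}\langle V,Z\rangle,\qquad\text{where }\langle V,Z\rangle=\sum_pV_p\bar\xi_p .
$$
If $b$ has distinct zeros, the maximum of $|\langle V,Z\rangle|^2$ over unit vectors $V\in K_b$ is $\mathbf Z^*\Gamma^{-1}\mathbf Z$. By continuity in $b$,
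$$
\Lambda_{q,r}^{1/2}=\max\{\mathbb Gs_V/\sqrt2:\ V\in K_b,\ \|V\|=1,\ b\in\mathcal B_{q,r}\}. \tag{10}
$$

Put $\mathcal L(s)=2\mathbb Gs-\|s\|_0^2$, and let $\chi$ be its maximum over $[K_{B_0^2}]/f_0$. By (9) and (10),
$$
\max\{\mathcal L([U]/f_0):U\in K_{B_0^2b},\ b\in\mathcal B_{q,r}\}=\chi+\Lambda_{q,r}. \tag{11}
$$
This also holds for $q=0$, with $\Lambda_{0,r}=0$.

We now take $n$ large and work on the intersection $\mathcal E$ of the events in (VC) and (KMT). Call a quantity *negligible* if it is at most $Cn^{-\kappa}$ in absolute value, with constants as in the theorem. A negligible quantity stays negligible when multiplied by a power of $L$. We shall show, for each $q\ge0$, that
$$
2\Big\{\max_{\Omega_{m+q,r}}\ell_n-\ell_n(\Psi_0)\Big\}-(\chi+\Lambda_{q,r})\quad\text{is negligible.} \tag{12}
$$

**Step 1: quadratic approximation.** Let $\mathcal S$ be the cone of functions $s=[U]/f_0$ with $U\in K_B$ for some $B\in\mathcal B_{3m+2q,r}$. These functions have bounded degree and mean zero, and $\|s\|_0$ is comparable to $\|U\|$. By (3), $\|s\|_\infty\le Cn^{a/2}\|s\|_0$.

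Put $\delta=Ln^{(a-1)/2}$. Applying (KMT) to $s$, and Lemma 1 to $s$ and $s^2$, gives
$$
|\mathbb G_ns-\mathbb Gs|\le C\delta\|s\|_0,\qquad|\mathbb Gs|\le CL\|s\|_0,\qquad\big|P_ns^2-\|s\|_0^2\big|\le C\delta\|s\|_0^2. \tag{13}
$$

Let $\mathcal L_n(s)=2\sum_j\log\{1+s(\Theta_j)/\sqrt n\}$. If $s\in\mathcal S$ and $\|s\|_0\le L^2$, then $\|s\|_\infty/\sqrt n$ is negligible. Taylor's formula and (13) show that $\mathcal L_n(s)-\mathcal L(s)$ is negligible.

When $\|s\|_0=L^2$, we have $\mathcal L(s)\le CL^3-L^4$, so $\mathcal L_n(s)<0$. Since $\mathcal L_n$ is concave and vanishes at zero, it stays negative further out along each ray. Every global maximiser $\Psi$ therefore has $\|\sqrt n(f_\Psi/f_0-1)\|_0\le L^2$.

By (13), we also have
$$
|\mathcal L(s)-\mathcal L(s')|\le CL^2\|s-s'\|_0\quad\text{if }s-s'\in\mathcal S\text{ and }\|s\|_0,\|s'\|_0\le CL^2. \tag{14}
$$

**Step 2: upper bound.** Let $\Psi$ be a global maximiser, with Blaschke product $B$. Let $U=\sqrt n(F_\Psi-F_0)$, so that $\|U\|\le CL^2$. Since $D_BF_\Psi=0$,
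$$
\sum_kc_k^0\,\overline{B(\zeta_k)}\,e_{\zeta_k}=D_BF_0=-D_BU/\sqrt n. \tag{15}
$$
Regularity gives $|B(\zeta_k)|\le CL^2/\sqrt n$. Hence $B$ has a zero at negligible distance from each $\zeta_k$. Write $B=\tilde Bb$, where $\tilde B$ collects these $m$ zeros and $b\in\mathcal B_{q,r}$. Then $\|B_0-\tilde B\|_\infty$ is negligible.

As $D_{\tilde BbB_0}U=0$, we obtain
$$
\operatorname{dist}(U,K_{B_0^2b})=\|D_{B_0-\tilde B}D_{B_0b}U\|\le\|B_0-\tilde B\|_\infty\|U\| .
$$
This is negligible. Step 1, (14) and (11) give the upper bound in (12).

**Step 3: lower bound.** Let $U\in K_{B_0^2b}$ attain the maximum in (11). By (13), $\|U\|\le CL$. We must approximate $U$ by a mixture whose weights are admissible.

Put $N=2m+q+1$ and $\epsilon=n^{-(1-a)/(8N)}$. Measure distance in the disc by $|b_z(z')|$. Move the zeros of $b$, one at a time, by at most $C\epsilon$ within $|z|\le r$, so that they are at least $\epsilon$ from each other and from the $\zeta_k$. This is possible: along a diameter through the given zero, choose $m+q$ nearby candidates at mutual distance at least $2\epsilon$. Each point to be avoided excludes at most one candidate.

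Call the new zeros $z_1,\dots,z_q$, and let $b'$ be their Blaschke product. Up to a unimodular factor, $b_{z'}=b_y\circ b_z$ with $y=b_z(z')$. Hence $b$ is within $C\epsilon$ of a unimodular multiple of $b'$ in supremum norm. The projection $U'$ of $U$ on $K_{B_0^2b'}$ thus satisfies
$$
\|U-U'\|=\|D_{B_0^2b'}U\|\le C\epsilon L .
$$

Write $U'=t+\sum_jv_je_{z_j}$ with $t\in K_{B_0^2}$. Applying $D_{B_0^2b'/b_{z_j}}$ removes every term except the $j$th, and shows that $\epsilon^N|v_j|\,\|e_{z_j}\|\le\|U'\|$. So $\|t\|$ and all the $|v_j|\,\|e_{z_j}\|$ are at most $R=CLn^{(1-a)/8}$.

Define $\Psi$ by taking $\Psi_0+\dot F^{-1}t/\sqrt n$ as its first $m$ components and adding the components $(v_j/\sqrt n,z_j)$. Since $\|e_z\|=(1-|z|^2)^{-1/2}$, formula (1) bounds each added weight by $4Rn^{(a-1)/2}$. This is negligible, as is the change in the first $m$ components. Because $\Psi_0$ is interior, $\Psi\in\Omega_{m+q,r}$.

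Moreover, $\|\sqrt n(F_\Psi-F_0)-U'\|\le CR^2/\sqrt n$, which is negligible. Step 1 and (14) give the lower bound in (12).

**Step 4: distribution functions.** Subtract from (12) its version for $q=0$. This shows that $\mathrm{LR}_n-\Lambda_{q,r}$ is negligible on $\mathcal E$, and so is the difference of their square roots.

By (10), $\Lambda_{q,r}^{1/2}$ is the supremum of a centred Gaussian process with unit variances. By (13), it is at most $CL$ on $\mathcal E$. Its median is thus at most $CL$, and by Gaussian concentration so is its mean, after enlarging $C$. The theorem follows from (AC) and $\Pr(\mathcal E)\ge1-2/n$. ∎

### A.5. Proof of Theorem 3

As in (10),
$$
S_n(\Psi)^{1/2}=\max\{\sqrt{n/2}\;P_n[\varphi_\Psi V]:\ V\in K_b,\ \|V\|=1,\ b\in\mathcal B_{q,r}\}.
$$
Lemma 3 and (10) hold at every $\Psi_0\in\Omega^0$. The functions $s_V$ have mean zero and bounded degree. By (3) and $|\varphi|\le\eta^{-1/2}$, they satisfy $\|s_V\|_\infty\le Cn^{a/2}$.

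On the event in (KMT), it follows that $|S_n(\Psi_0)^{1/2}-\Lambda_{q,r}^{1/2}|\le C\delta$, with $C$ uniform over $\Omega^0$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $d_n(f_0)\le L/\sqrt n$ except with probability $2e^{-2L^2}$, and in that case $S_n^*\le S_n(\Psi_0)$. The first assertion now follows from (AC) and the bound $E\Lambda_{q,r}^{1/2}\le CL$ of Step 4.

Now let $\Psi_0$ be regular, and let $\Psi$ be admissible in the infimum. On the same events, $f_\Psi$ and $f_0$ are within $2L/\sqrt n$ in Kolmogorov distance. Their difference has at most $4m$ sign changes, so $\int|f_\Psi-f_0|\le CL/\sqrt n$. By (3) with $r_0$, also $\|F_\Psi-F_0\|\le CL/\sqrt n$. Identifiability, compactness and the injectivity of $\dot F$ give $|\Psi-\Psi_0|\le CL/\sqrt n$ after relabelling.

The function $\log W_\Psi$ is the analytic function with boundary real part $\frac12\log f_\Psi$, so it depends smoothly on $\Psi$. Hence $\|\varphi_\Psi-\varphi\|_\infty\le CL/\sqrt n$. By Lemma 1, $\mathbb G_n[(\varphi_\Psi-\varphi)V]$ is negligible.

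Since $\varphi_\Psi$ has a double zero within $CL/\sqrt n$ of each $\zeta_k$,
$$
\sqrt n\,\big|P_0[\varphi_\Psi V]\big|\le2\sqrt n\,\Big\|\sum_kc_k^0\,\overline{\varphi_\Psi(\zeta_k)}\,e_{\zeta_k}\Big\|\le CL^2/\sqrt n .
$$
Thus, with probability tending to one, $S_n(\Psi)-\Lambda_{q,r}$ is negligible uniformly over admissible $\Psi$. Step 4 of Appendix A.4 completes the proof. ∎

### A.6. Proof of Theorem 4

*Part (i).* For a disc automorphism $\psi$, the functions $\sqrt{\psi'}\,(Z\circ\psi)$ and $Z$ have the same covariance. So the law of $Y$ is invariant under such maps. We have
$$
\partial_zY=\bar ZX,\qquad X(z)=(1-|z|^2)Z'(z)-\bar zZ(z).
$$
The zeros of $Z$ are minima of $Y$, so all local maxima are zeros of $X$.

The field $X$ is smooth and Gaussian, with a nondegenerate law at each point. Its zeros are therefore almost surely nondegenerate. By the Kac–Rice formula, those satisfying a condition $A$ on the local values of $Z$ and its derivatives have intensity
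$$
p_{X(z)}(0)\,E\{|\det\nabla X(z)|\,1_A\mid X(z)=0\}
$$
(Azaïs and Wschebor, 2009, Chapter 6).

Near the origin, $X=\xi_1+2\xi_2z-\xi_0\bar z+O(|z|^2)$, with Jacobian $4|\xi_2|^2-|\xi_0|^2$ at $z=0$. When $\xi_1=0$,
$$
Y=|\xi_0|^2(1-|z|^2)+2\operatorname{Re}(\bar\xi_0\xi_2z^2)+O(|z|^3).
$$
So the origin is a nondegenerate maximum exactly when $|\xi_0|^2>4|\xi_2|^2$. The $|\xi_p|^2$ are independent standard exponential variables. The intensity at the origin of maxima higher than $u$ is therefore
$$
\frac1\pi\int_u^\infty(x-4+4e^{-x/4})e^{-x}\,dx=\frac1\pi\Big\{(u-3)e^{-u}+\frac{16}5e^{-5u/4}\Big\}.
$$
By invariance, the intensity at $z$ is this number times $(1-|z|^2)^{-2}$. That factor integrates to $\pi r^2/(1-r^2)$ over $|z|<r$. This gives the second term of the bound. Taking $u=0$ gives the mean in (ii).

At the origin, $\sqrt Y$ has density $2\sqrt u\,e^{-u}$ at $\sqrt u$. Each directional derivative is independent of it and is $N(0,1/2)$. By Rice's formula and invariance, $Y$ has on average $\sqrt{u/\pi}\,e^{-u}$ upcrossings of $u$ per unit of the length $|dz|/(1-|z|^2)$. The circle $|z|=r$ has length $2\pi r/(1-r^2)$.

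If $\max_{|z|\le r}Y>u$, then $Y(r)>u$, or there is an upcrossing on this circle, or there is an interior maximum higher than $u$. The first event has probability $e^{-u}$. Adding the three bounds proves (i).

*Part (ii).* Use a Skorokhod representation in which the distribution function of $\mathbb G_n$ converges uniformly to that of $\mathbb G$. A smooth Gaussian field with nondegenerate marginals almost surely has no zero if its range has higher dimension than its domain (Azaïs and Wschebor, 2009, Chapter 6). We may thus fix a path with the following properties:

- $X$ has finitely many zeros in $|z|\le r$, all nondegenerate;
- none of them lies on $|z|=r$, at a point $\zeta_k$, or at a zero of $Z$;
- $Z(\zeta_k)\ne0$ for all $k$.

Use local coordinates $\Psi=(\Psi_0+x/\sqrt n;\ v/\sqrt n,\ z)$. By Taylor's formula, $2\{\ell_n(\Psi)-\ell_n(\Psi_0)\}$ converges in $C^2$ on compact sets to $\mathcal L([\dot Fx+ve_z]/f_0)$.

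For $z\notin\{\zeta_k\}$, this limit is a strictly concave quadratic in $(x,v)$. By (9), its maximum is $\chi+2Y(z)$. Each zero of $X$ therefore gives one nondegenerate critical point of the limit, which is a maximum exactly when $Y$ has a maximum there. For large $n$, the function $\ell_n$ has exactly one critical point nearby, of the same type.

It remains to exclude other maximisers. Take any sequence $\Psi_n$ of interior local maximisers, and let $d$ be the degree of $B_1$ in Lemma 2. By Theorem 1(ii), $U_n=\sqrt n(F_{\Psi_n}-F_0)$ is bounded. Identity (15), with $B_1$ in place of $B$, shows that $B_1$ has a zero approaching each $\zeta_k$.

After relabelling and passing to a subsequence, $d\in\{m,m+1\}$ is constant and
$$
z_k\to\zeta_k\ \ (k\le m),\qquad z_{m+1}\to z,\qquad U_n\to U\in K_{B_0^2b_z},\qquad BB_1\to B_0^2b_z^{d-m+1}.
$$
For $U'\in K_{BB_1}$, Lemma 2 reads
$$
\mathbb G_n([U']/f_{\Psi_n})=\int[U'][U_n]/f_{\Psi_n}.
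$$
Pass to the limit and use Lemma 3. This gives $\langle V,Z-D_\varphi U\rangle=0$ for all $V\in K_{b_z^{d-m+1}}$. Thus $Z-D_\varphi U$ vanishes at $z$ to order at least $d-m+1$. Also $D_\varphi U$ is a multiple of $e_z$.

Suppose $d=m$. Then $U\in K_{B_0^2}$, so $D_\varphi U=0$ and $Z(z)=0$. Hence $z\notin\{\zeta_k\}$, which forces $c_{m+1}=0$ for large $n$. Moving $z_{m+1}$ slightly then gives other local maximisers with the same density. So $J(e_{z'})=0$ for all $z'$ in an open set. This is impossible, because $J(e_{z'})$ is a rational function of $\bar z'$ with a pole at each $\bar w_j$.

Therefore $d=m+1$, and the double zero gives $X(z)=0$. In particular $|z|<r$ and $z\notin\{\zeta_k\}$. Linear independence of the kernels gives $c_k\to c_k^0$ and $c_{m+1}\to0$. The map $(x,v)\mapsto\dot Fx+ve_z$ is injective and $U_n$ is bounded, so the local coordinates of $\Psi_n$ are bounded. They converge to the critical point of the limit lying over $z$. For large $n$, then, $\Psi_n$ is one of the maximisers already counted. ∎
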